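\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\overline{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ndet}{N^{\mathrm{det}}_f}
\newcommand{\Nran}{N^{\mathrm{ran}}_f}

\begin{document}

\title[Randomness, dimension and growth for differences of monotone operators]{Randomness, dimension and growth in the computation of zeros of differences of monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

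\begin{abstract}
We study how many exact resolvent evaluations are needed to find an $\varepsilon$-approximate zero of a difference $S-T$ of maximally monotone operators. We assume that $S$ and $T$ are everywhere defined and bounded by a majorant $f(\norm{x})\geq 1$, and that $S-T$ has a monotone selection with a zero in the unit ball. No continuity, strong monotonicity or cyclic monotonicity is required. In $\R^d$, a randomized algorithm needs $O((f(4)/\varepsilon)^4)$ evaluations, independently of $d$. For deterministic algorithms, dimension-free bounds exist for all $\varepsilon$ if and only if $\liminf_{r\to\infty}f(r)/r=0$. Up to constant factors, a constant rescaling of $\varepsilon$ and a factor $\ln^2r$, the logarithm of the best such bound is the first radius $r$ with $f(r)\leq\varepsilon r$. In $\ell^2$, this law holds for randomized algorithms as well. So randomness gives an arbitrarily large advantage over the class of finite-dimensional spaces, and this advantage does not carry over to infinite dimension.
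\end{abstract}

\maketitle

\section{Introduction}
Let $S,T$ be maximally monotone operators on a real Hilbert space $X$. The zeros of $S-T$ form the set
\[
\Gamma:=\{x\in X\mid Sx\cap Tx\neq\emptyset\},
\]
which for two subdifferentials is the set of critical points of a difference of convex functions. Moudafi \cite{Mou} proposed to approach $\Gamma$ by the iteration
\[
x_{n+1}=J^S_{\mu_n}(x_n+\mu_nT_{\lambda_n}x_n),
\]
which accesses the operators only through the resolvents $J^U_\lambda=(\Id+\lambda U)^{-1}$ and the Yosida approximates $U_\lambda=(\Id-J^U_\lambda)/\lambda$. He proved the following.

\begin{theorem}[\cite{Mou}]
Suppose that $\dim X<\infty$, $\Gamma\neq\emptyset$, $\mathrm{dom}\,S\subseteq\mathrm{dom}\,T$ and that $T$ maps bounded sets to bounded sets. If $\lambda_n\to0$, $\sum_n\mu_n/\lambda_n<\infty$ and $\norm{x_n-x_{n+1}}/\mu_n\to0$, then $(x_n)$ has a limit in $\Gamma$.
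\end{theorem}

Using proof mining, Pischke \cite{Pis} turned this into a rate of metastability and, under metric regularity, a rate of convergence. His rates depend on a local bound for $T$, on a modulus of uniform continuity for $T$, and on a modulus for the condition on $\norm{x_n-x_{n+1}}/\mu_n$. That condition concerns the iterates, and it essentially says that approximate zeros are being found. This leaves the question of how many resolvent evaluations it takes to find one, when only the operators are subject to hypotheses.

Some hypothesis is needed, since an arbitrary $L$-Lipschitz map $g$ is the difference of the monotone maps $g+L\,\Id$ and $L\,\Id$. For subdifferentials one can use descent: if the objective is bounded below, $O(\varepsilon^{-2})$ evaluations suffice in every dimension \cite{THP,SS}. Without an objective, the natural substitute is monotonicity of the difference.

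In this paper we treat that case without any continuity assumption. For a nondecreasing $f:[0,\infty)\to[1,\infty)$, we consider pairs of everywhere defined operators whose values at $x$ have norm at most $f(\norm x)$, and for which $S-T$ has a monotone selection with a zero in the unit ball. The task is to find points of the two graphs which are $\varepsilon$-close in both coordinates. Let $\Ndet(X,\varepsilon)$ and $\Nran(X,\varepsilon)$ be the worst-case numbers of resolvent evaluations needed by the best deterministic and the best randomized algorithm. Evaluations are exact, and the algorithm may choose any parameter $\lambda>0$ (see Definitions \ref{def:class} and \ref{def:alg}). Put
\[
r_f(\eta):=\inf\{r>0\mid f(r)\leq\eta r\}\in[1/\eta,\infty].
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for every $f$ as above and all $0<\varepsilon\leq c$:
\begin{enumerate}
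\item $\Nran(\R^d,\varepsilon)\leq C(f(4)/\varepsilon)^4$ for every $d$.
\item If $N$ is any of the numbers $\sup_d\Ndet(\R^d,\varepsilon)$, $\Ndet(\ell^2,\varepsilon)$, $\Nran(\ell^2,\varepsilon)$, then
\[
c\,r_f(C\varepsilon)\leq\ln N\leq C\,r_f(c\varepsilon)\ln^2r_f(c\varepsilon).
\]
In particular, $N$ is finite for all $\varepsilon>0$ if and only if $\liminf_{r\to\infty}f(r)/r=0$.
\end{enumerate}
\end{theorem}

Thus the cost in (1) is polynomial for every $f$, while the cost in (2) behaves as follows for small $\varepsilon$:
\[
\begin{array}{c|cccc}
f(r)&1&1+r^\alpha\ \ (0<\alpha<1)&1+r/\ln(e+r)&1+r\\ \hline
N&\exp(\varepsilon^{-1+o(1)})&\exp(\varepsilon^{-1/(1-\alpha)+o(1)})&\exp\exp\Theta(1/\varepsilon)&\infty
\end{array}
\]
Two features may be unexpected. Although a zero is known to lie in the unit ball, the deterministic cost is governed by the size of the operators far away from it. Moreover, the bound in (1) is free of the dimension and nevertheless fails in $\ell^2$.

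The closest comparison is with nonsmooth \emph{nonconvex} minimization. There, Goldstein stationary points can be found at dimension-free cost with randomness \cite{ZLJSJ} but not without it \cite{JKLSZ,TS}, and Kornowski \cite{Kor} recently proved a deterministic lower bound that is exponential in the dimension. Here a separation occurs for a monotone problem, and the dimension-free deterministic cost can be finite and of arbitrarily fast growth.

Our deterministic algorithm uses an idea of Assos, Attias, Dagan, Daskalakis and Fishelson \cite{AADDF} on double oracle methods for games: multiplicative weights produce a strategy that beats all earlier ones, and a long run would force a large triangular pattern. We exclude such patterns by the logarithmic growth of triangular truncation \cite{KP}, which also appears in Feischl's work on nested Galerkin spaces \cite{Fei}. The lower bound follows the resisting oracle method \cite{NY}, with links alternating between two operators as in \cite{WS}. Further sources are indicated where they are used.

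\section{Majorants, generic points and a deterministic bound}
We use the standard facts on monotone operators from \cite{BC}. In particular, $U_\lambda x\in U(J^U_\lambda x)$ and $\norm{U_\lambda x}\leq\norm{U^\circ x}$, where $U^\circ x$ is the element of least norm in $Ux$. Also, a sum of two maximally monotone operators is maximally monotone if one of them is everywhere defined. The letter $C$ denotes absolute constants.

\begin{definition}\label{def:class}
Let $f:[0,\infty)\to[1,\infty)$ be nondecreasing. The class $\mathcal M_f(X)$ consists of the pairs $(S,T)$ of maximally monotone operators with domain $X$ such that
\begin{enumerate}
\item $\norm s,\norm t\leq f(\norm x)$ for all $x\in X$, $s\in Sx$ and $t\in Tx$;
\item there is a monotone map $a:X\to X$ with $a(x)\in Sx-Tx$ for all $x$ and with $a(x^*)=0$ for some $x^*\in\B(0;1)$.
\end{enumerate}
\end{definition}
Condition (2) holds, for instance, if $S=T+A$ for a monotone operator $A$ with a zero in the unit ball. Algorithms have no access to $a$.

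\begin{definition}\label{def:alg}
An \emph{$\varepsilon$-zero} of $S-T$ is a quadruple $(p,s,q,t)$ with
\[
s\in Sp,\qquad t\in Tq,\qquad\norm{p-q}\leq\varepsilon,\qquad\norm{s-t}\leq\varepsilon.
\]
A \emph{call} is a triple $(U,\lambda,z)\in\{S,T\}\times(0,\infty)\times X$, and its answer is $J^U_\lambda z$. A \emph{deterministic algorithm} chooses each call, and finally its output, as a function of the earlier answers. In a \emph{randomized algorithm} these are measurable functions of the earlier answers and of a random seed.

$\Ndet(X,\varepsilon)$ is the least $N$ such that some deterministic algorithm with at most $N$ calls outputs an $\varepsilon$-zero for every pair in $\mathcal M_f(X)$. For separable $X$, we define $\Nran(X,\varepsilon)$ in the same way, requiring success with probability at least $1/2$ for every pair.
\end{definition}
This notion of approximate solution is the one used for DC programs in \cite{SS}. Multiplying $S$ and $T$ by a positive constant only rescales the parameters of the calls. In the following lemmas we therefore take a pair $(S,T)\in\mathcal M_f(X)$, possibly multiplied by a constant, which is \emph{bounded by $1$ on $\B(0;r)$} for some $r\geq4$. This means that all values of $S$ and $T$ over that ball have norm at most $1$.

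The first lemma shows that we either succeed near a given point or obtain a direction in which $S-T$ is positive. It solves an equation for the resolvent average of $S$ and $T$ (see \cite{BBMW}).

\begin{lemma}\label{lem:direction}
Let $\norm x\leq r-1$ and $0<\delta\leq1$. With at most $C\delta^{-4}$ calls one finds either a $\delta$-zero or a unit vector $u$ such that
\[
\ip wu\geq\delta/2\qquad\text{for all }w\in Sy-Ty\text{ and all }y\in\B\bigl(x-\tfrac\delta4u;\tfrac{\delta^2}{100}\bigr).
\]
\end{lemma}
\begin{proof}
The operator $h\mapsto T(x+h)-S(x-h)$ is maximally monotone. By Minty's theorem there are $h$, $s^*\in S(x-h)$ and $t^*\in T(x+h)$ with $s^*-t^*=2h$. Monotonicity gives $2\norm h^2\leq\ip{S^\circ x-T^\circ x}h\leq2\norm h$. Hence $\norm h\leq1$, and so $\norm{s^*},\norm{t^*}\leq1$. The point $z^*:=x-h+s^*=x+h+t^*$ satisfies $\norm{z^*-x}\leq1$, and it is a fixed point of the firmly nonexpansive map
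\[
Qz:=z+x-\tfrac12(J^S_1z+J^T_1z).
\]
The iterates $z_i=Q^ix$ thus satisfy $\norm{z_i-z^*}\leq1$ and $\sum_i\norm{z_{i+1}-z_i}^2\leq1$. Put $\tau=\delta^2/100$. Among the first $\lceil\tau^{-2}\rceil$ iterates we find $z$ such that $p=J_1^Sz$ and $q=J^T_1z$ satisfy $\norm{(p+q)/2-x}\leq\tau$. Put $s=z-p\in Sp$ and $t=z-q\in Tq$. Then $s-t=q-p$, and $\norm s,\norm t\leq2$ because $S_1$ and $T_1$ are nonexpansive.

If $\norm{q-p}\leq\delta$, we have a $\delta$-zero. Otherwise put $u=(q-p)/\norm{q-p}$ and let $y$ be as in the statement. Each of $y-p$ and $q-y$ has the form $\kappa u+e$ with $\kappa\geq\delta/4$ and $\norm e\leq2\tau$. For $s'\in Sy$ and $t'\in Ty$, monotonicity therefore yields $\ip{s'-s}u\geq-24\tau/\delta$ and $\ip{t-t'}u\geq-24\tau/\delta$. Hence $\ip{s'-t'}u\geq\delta-48\tau/\delta\geq\delta/2$.
\end{proof}

Resolvents do not let us evaluate $a$ at a prescribed point. We can, however, measure one component of it if we are willing to move the point slightly. Repeated use of the next lemma resembles lexicographic differentiation \cite{Nes}.

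\begin{lemma}\label{lem:measure}
Let $D\subseteq\B(0;r)$ be a closed ball of positive radius, $u$ a unit vector and $0<\tau\leq1$. With at most $20/\tau$ calls one finds a closed ball $D'\subseteq D$ of positive radius and a number $\alpha$ such that $\lvert\ip wu-\alpha\rvert\leq\tau$ for all $y\in D'$ and $w\in Sy-Ty$.
\end{lemma}
\begin{proof}
Let $D=\B(c;\rho)$, $n=\lceil8/\tau\rceil$, $\eta=\rho/n$ and $\lambda=\tau\eta/64$. For $0\leq i\leq n$ put $c_i=c+i\eta u$ and compute $s_i=S_\lambda c_i$ and $t_i=T_\lambda c_i$. These have norm at most $1$, and they are values of $S$ and $T$ at points within distance $\lambda$ of $c_i$. By telescoping, some $i<n$ satisfies
\[
\ip{s_{i+1}-s_i+t_{i+1}-t_i}u\leq4/n\leq\tau/2.
\]
Take the least such $i$ and put $D'=\B(c_i+\eta u/2;\lambda)$. For $y\in D'$, the vector $y-J^S_\lambda c_i$ is within $2\lambda$ of $\eta u/2$. So every $s\in Sy$ satisfies $\ip{s-s_i}u\geq-8\lambda/\eta=-\tau/8$. In the same way, $\ip{s_{i+1}-s}u\geq-\tau/8$, and likewise for $T$. Hence, for $s\in Sy$ and $t\in Ty$,
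\[
\ip{s_i-t_{i+1}}u-\tau/4\leq\ip{s-t}u\leq\ip{s_{i+1}-t_i}u+\tau/4.
\]
The two bounds differ by at most $\tau$, and we let $\alpha$ be the lower one.
\end{proof}

Termination will come from the following standard estimate.

\begin{lemma}\label{lem:triangle}
Let $u_1,\dots,u_n,v_1,\dots,v_n$ be vectors in a Hilbert space with $\norm{u_k}\norm{v_j}\leq K$ for all $j,k$. If $\ip{u_k}{v_j}-\ip{u_j}{v_k}\geq g>0$ whenever $j<k$, then $\ln n\leq1+\pi K/g$.
\end{lemma}
\begin{proof}
By Hilbert's inequality \cite{MV}, the matrix with entries $1/(k-j)$ off the diagonal and $0$ on it has norm at most $\pi$. Applying this coordinatewise, we get
\[
\pi nK\geq\sum_{j\neq k}\frac{\ip{u_k}{v_j}}{k-j}\geq g\sum_{j<k}\frac1{k-j}\geq gn(\ln n-1).\qedhere
\]
\end{proof}

We now amplify the local information from Lemma \ref{lem:direction} through a sequence of doubling scales, until it contradicts the existence of $x^*$.

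\begin{lemma}\label{lem:amplify}
Let $0<\delta\leq1$. There is a deterministic algorithm which, for every pair as above that is bounded by $1$ on $\B(0;128/\delta)$, finds a $\delta$-zero with at most $\exp(C\delta^{-1}\ln^2(2/\delta))$ calls.
\end{lemma}
\begin{proof}
Put $\rho_i=2^i\delta/4$ and let $L$ be least with $\rho_L\geq16/\delta$. Then $\rho_L<32/\delta$ and $6\leq L\leq7+2\log_2(1/\delta)$. Put
\[
\gamma=\frac\delta{4L},\qquad\sigma_i=\frac\delta2-i\gamma,\qquad\tau=\frac{\gamma\delta}{100},\qquad n=\lceil e^{80/\gamma}\rceil,\qquad m=\lceil10^4\gamma^{-2}\ln n\rceil.
\]

\emph{Samples and cuts.} A \emph{sample} is a point $y$ together with a ball $D_y$, which is initially $\B(y;\tau)$. To \emph{measure} the sample in a direction $v\neq0$, we apply Lemma \ref{lem:measure} to $D_y$ and $v/\norm v$, multiply the resulting number by $\norm v$, and replace $D_y$ by the smaller ball. The computation below is finite by construction. For its analysis, choose $\hat y$ in the final ball $D_y$ of each sample and put $a_y:=a(\hat y)$. Then $\norm{a_y}\leq2$, \emph{every} measurement of $y$ in a direction $v$ has returned $\ip{a_y}v$ up to an error $\tau\norm v$, and $\ip{a_y-a_{y'}}{y-y'}\geq-8\tau$ for any two samples.

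A \emph{cut} is a finitely supported probability distribution $\nu$ on samples. We put
\[
F_\nu(z):=\E_\nu\ip{a_y}{z-y},\qquad\bar y_\nu:=\E_\nu y.
\]
Averaging the last inequality gives, for any two cuts,
\begin{equation}\label{eq:mono}
F_\nu(\bar y_{\nu'})+F_{\nu'}(\bar y_\nu)\leq8\tau.
\end{equation}

\emph{The procedures.} For $0\leq i\leq L$ and $\norm x\leq2\rho_L-2\rho_i$ we define a procedure $\mathsf P_i(x)$. We shall show that it either finds a $\delta$-zero, which ends the whole computation, or returns a cut $\nu$ such that
\begin{equation}\label{eq:cut}
\text{all samples of $\nu$ lie in }\B(x;2\rho_i),\qquad\E_\nu\norm{y-x}\geq\rho_i,\qquad F_\nu(x)\geq\sigma_i\E_\nu\norm{y-x}.
\end{equation}
The procedure $\mathsf P_0(x)$ applies Lemma \ref{lem:direction}. If this gives a vector $u$, it returns the point mass at the new sample $x-\rho_0u$. Then \eqref{eq:cut} holds because $\tau\leq\delta^2/100$.

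For $i\geq1$ write $\rho=\rho_i$ and
\[
G_\nu(z):=F_\nu(z)+\sigma_i\bigl(\norm{z-x}-\E_\nu\norm{y-x}\bigr).
\]
This is convex in $z$ and affine in $\nu$. The procedure $\mathsf P_i(x)$ puts $x_0=x$ and runs through stages $k=1,\dots,n$. Stage $k$ starts with points $x_0,\dots,x_{k-1}\in\B(x;\rho)$ and consists of $m$ rounds of the multiplicative weights algorithm on the indices $0,\dots,k-1$. In a round with weights $(\pi_j)$, we run $\mathsf P_{i-1}(z)$ for $z=\sum_j\pi_jx_j$, obtain a cut $\nu$, and use the measured value of $G_\nu(x_j)$ as the loss of index $j$. Let $\nu_k$ be the average of the $m$ cuts of this stage, and put $d_k=\E_{\nu_k}\norm{y-x}$. If $d_k\geq\rho$, the procedure returns $\nu_k$. Otherwise it puts $x_k=\bar y_{\nu_k}$, so that $\norm{x_k-x}\leq d_k<\rho$. If no stage returns, the computation is aborted.

\emph{Correctness.} We argue by induction on $i$. Since $\rho=2\rho_{i-1}$, the recursive calls are admissible and their samples lie in $\B(x;2\rho)$. Thus $\lvert G_\nu(x_j)\rvert\leq7\rho$, and the measured values have error at most $3\rho\tau\leq\rho$. In each round, convexity, the triangle inequality and \eqref{eq:cut} for $i-1$ give
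\[
\sum_j\pi_jG_\nu(x_j)\geq G_\nu(z)\geq(\sigma_{i-1}-\sigma_i)\E_\nu\norm{y-z}\geq\gamma\rho/2.
\]
For at most $n$ indices and losses in an interval of length $16\rho$, the average loss of multiplicative weights exceeds that of any fixed index by at most $16\rho\sqrt{\ln n/(2m)}\leq\gamma\rho/8$ (see \cite[Theorem 2.2]{CL}). Hence
\begin{equation}\label{eq:beats}
G_{\nu_k}(x_j)\geq\gamma\rho/2-\gamma\rho/8-6\rho\tau\geq\gamma\rho/4\qquad(0\leq j<k).
\end{equation}
The case $j=0$ shows that a returned cut satisfies \eqref{eq:cut}.

Suppose that none of the $n$ stages returns. For $1\leq j<k\leq n$, inequality \eqref{eq:mono} together with $\norm{x_j-x}\leq d_j$ and $\norm{x_k-x}\leq d_k$ gives $G_{\nu_k}(x_j)+G_{\nu_j}(x_k)\leq8\tau$. By \eqref{eq:beats},
\[
G_{\nu_k}(x_j)-G_{\nu_j}(x_k)\geq\gamma\rho/2-8\tau\geq\gamma\rho/4.
\]
Now $G_{\nu_k}(x_j)=\ip{u_k}{v_j}$ for the vectors
\[
u_k=\bigl(\E_{\nu_k}a_y,\ G_{\nu_k}(x)/\rho,\ \sigma_i\bigr),\qquad v_j=\bigl(x_j-x,\ \rho,\ \norm{x_j-x}\bigr)
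\]
in $X\oplus\R^2$. As $0\leq G_{\nu_k}(x)\leq2d_k\leq2\rho$, we have $\norm{u_k}\leq3$ and $\norm{v_j}\leq2\rho$. Lemma \ref{lem:triangle} gives $\ln n\leq1+24\pi/\gamma<80/\gamma$, contrary to the choice of $n$. So the computation is never aborted.

\emph{Conclusion.} Run $\mathsf P_L(0)$. A returned cut would satisfy $F_\nu(0)\geq\sigma_L\rho_L\geq4$. But $\ip{a_y}{\hat y-x^*}\geq0$ implies $-\ip{a_y}y\leq2(1+\tau)<4$ for every sample. Hence a $\delta$-zero is found.

At most $2(nm)^L$ procedures are started. Each returns a cut with at most $m^L$ samples, and the caller measures these in at most $n$ directions each. The logarithm of the total number of calls is therefore at most $CL/\gamma=4CL^2/\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be any real Hilbert space, let $0<\varepsilon\leq1$, and suppose that $r:=r_f(\varepsilon/128)$ is finite. Then $\ln\Ndet(X,\varepsilon)\leq Cr\ln^2r$.
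\end{theorem}
\begin{proof}
Choose $r'\in[r,2r]$ with $f(r')\leq M:=\varepsilon r'/128$, and put $\delta=\varepsilon/M=128/r'$. Then $M\geq1$, and the pair $(S/M,T/M)$ is bounded by $1$ on $\B(0;128/\delta)$. A $\delta$-zero of this pair gives an $\varepsilon$-zero of $S-T$. Apply Lemma \ref{lem:amplify}.
\end{proof}

All steps of this algorithm are Borel, so for separable $X$ the bound also holds for $\Nran(X,\varepsilon)$. The nested balls force extremely small resolvent parameters, and we make no claim of numerical practicality.

\section{Random perturbations and a polynomial bound in finite dimensions}
In $\R^d$, a single call at a random point approximates all components of a monotone operator at once. The telescoping argument below is similar to the one used for convex functions in \cite{LSV}.

\begin{lemma}\label{lem:random}
Let $U$ be maximally monotone on $\R^d$, everywhere defined, and bounded by $1$ on $\B(0;4)$. Let $\norm x\leq3$ and $0<\lambda\leq\ell\leq1/(2\sqrt d)$, and let $y$ be uniformly distributed on $x+[-\ell,\ell]^d$. Then there is a random variable $Z$ such that $\norm{U_\lambda y-w}\leq Z$ for all $w\in Uy$ and $\E Z\leq4d\sqrt{\lambda/\ell}$.
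\end{lemma}
\begin{proof}
Put $\eta=\sqrt{\lambda\ell}$ and $b_i^\pm=\ip{U^\circ(y\pm\eta e_i)}{e_i}$, where $(e_i)$ is the standard basis. By monotonicity, $b_i^-\leq\ip w{e_i}\leq b_i^+$ for all $w\in Uy$. Since $U_\lambda y$ is a value of $U$ at a point within $\lambda$ of $y$, monotonicity also gives
\[
b_i^--2\lambda/\eta\leq\ip{U_\lambda y}{e_i}\leq b_i^++2\lambda/\eta.
\]
So we may take $Z=\sum_i(b_i^+-b_i^-+2\lambda/\eta)$. When $b_i^+-b_i^-$ is integrated over the $i$-th coordinate of $y$, everything cancels except two intervals of length $2\eta$. Thus $\E(b_i^+-b_i^-)\leq2\eta/\ell$, and the claim follows.
\end{proof}

This reduces the problem to the classical averaged forward iteration for monotone operators \cite{Bru}, applied to a difference of Yosida approximates.

\begin{theorem}\label{thm:random}
Let $0<\varepsilon\leq1$ and $0<\beta<1$. For every $d$ there is a randomized algorithm with at most $C(f(4)/\varepsilon)^4$ calls which, for every pair in $\mathcal M_f(\R^d)$, finds an $\varepsilon$-zero with probability at least $1-\beta$.
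\end{theorem}
\begin{proof}
After dividing by $f(4)$, the pair is bounded by $1$ on $\B(0;4)$, and it suffices to find a $\delta$-zero for $\delta=\varepsilon/f(4)$. Put
\[
\tau=\frac{\delta^2}{2000},\qquad n=\Bigl\lfloor\frac1{10\tau^2}\Bigr\rfloor,\qquad\ell=\frac\tau{\sqrt d},\qquad\lambda=\beta^2\tau^7d^{-5/2}.
\]
Let the $\xi_k$ be independent and uniformly distributed on $[-\ell,\ell]^d$. Starting from $x_0=0$, compute
\[
y_k=x_k+\xi_k,\qquad w_k=S_\lambda y_k-T_\lambda y_k,\qquad x_{k+1}=x_k-\tau w_k\qquad(k<n).
\]
Finally, apply Lemma \ref{lem:direction} at $\bar x=\frac1n\sum_{k<n}x_k$, stopping in any case after the number of calls stated there.

By Lemma \ref{lem:random} and Markov's inequality, the event that $\norm{x_k}\leq3$ and $\norm{w_k-a(y_k)}>\tau$ is contained in an event of probability at most $8\beta\tau^2$. So with probability at least $1-\beta$ it occurs for no $k<n$, which we now assume. If $\norm{x_k}\leq3$ and $\norm v\leq4$, then $\norm{w_k}\leq2$ and $\norm{\xi_k}\leq\tau$ give
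\[
\ip{w_k}{x_k-v}\geq\ip{a(y_k)}{y_k-v}-10\tau\geq\ip{a(v)}{x_k-v}-12\tau,
\]
and therefore
\begin{equation}\label{eq:fejer}
\norm{x_{k+1}-v}^2\leq\norm{x_k-v}^2-2\tau\ip{a(v)}{x_k-v}+28\tau^2.
\end{equation}
For $v=x^*$ this is a quasi-Fej\'er inequality. By induction it gives $\norm{x_k-x^*}^2\leq1+28n\tau^2<4$, so $\norm{x_k}\leq3$ for all $k\leq n$. Summing \eqref{eq:fejer} and using $n\geq1/(20\tau^2)$, we get
\[
\ip{a(v)}{\bar x-v}\leq\frac{19}{2n\tau}\leq190\tau<\frac{\delta^2}8\qquad\text{for all }\norm v\leq4.
\]
If Lemma \ref{lem:direction} returned a vector $u$, then $v=\bar x-\frac\delta4u$ would violate this inequality. Hence it returns a $\delta$-zero.
\end{proof}

We note two consequences of the proof.
\begin{enumerate}
\item The dimension and the failure probability affect the size of $\lambda$, polynomially, but not the number of calls.
\item The random step can be replaced by $d$ successive applications of Lemma \ref{lem:measure}, starting from $\B(x_k;\tau)$, in the coordinate directions and with accuracy $\tau/\sqrt d$. Let $w_k$ be the projection of the measured vector onto $\B(0;2)$, and let $y_k$ be any point of the last ball. The same argument then gives $\Ndet(\R^d,\varepsilon)\leq Cd^{3/2}(f(4)/\varepsilon)^6$.
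\end{enumerate}

\section{Hidden coordinates and lower bounds}
\subsection{A family of hard pairs}
Fix an integer $m\geq3$ and put
\[
n=2^m,\qquad\delta=1/400,\qquad R=m/\delta.
\]
We build a linear system on a binary tree of depth $m$, in which a signal travels from the root to a leaf. The operator $T$ locks the right branches, and each lock is released only when the signal reaches the preceding leaf. An algorithm will thus have to visit all $n$ leaves in order.

\emph{Coordinates.} We use $3n-1$ coordinates with respect to an orthonormal family $(e_i)$ in $X$, which will be chosen later. They are:
\begin{itemize}
\item $x_w$ for each nonempty binary word $w$ of length at most $m$;
\item $x'_w$ for each binary word $w$ of length less than $m$, including the empty word;
\item two further coordinates $x_*$ and $x_\circ$.
\end{itemize}
Words of length $m$ are called leaves. We abbreviate $x_\emptyset:=x_*/\sqrt m$, and $x'_w:=x_w$ if $w$ is a leaf.

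Let $\ell_1,\dots,\ell_n$ be the leaves in lexicographic order. For $k\leq n$, \emph{block $k$} consists of the coordinates attached to those prefixes of $\ell_k$ which are not prefixes of earlier leaves. Block $1$ also contains $x_*$, and block $n+1$ consists of $x_\circ$. For $2\leq k\leq n$ there is a word $w$ with $\ell_{k-1}=w01\cdots1$ and $\ell_k=w10\cdots0$. We call $g_k:=w1$ the \emph{lock} of block $k$, and we put $g_{n+1}:=\circ$. Every word ending in $1$ is a lock.

\emph{The difference.} Define an affine map $K$ with values in the span of the $e_i$ by
\begin{align*}
(Kx)_*&=(x_\emptyset+x'_\emptyset)/\sqrt m+x_\circ-1,&(Kx)_\circ&=-x_*,\\
(Kx)_{w0}&=x'_{w0}-x'_w+x_{w1},&(Kx)_{w1}&=x'_{w1}-x'_w-x_{w0},\\
(Kx)'_w&=x_{w0}+x_{w1}-x_w,
\end{align*}
where $w$ ranges over the words of length less than $m$. Each row and each column of its linear part has at most three nonzero entries, all of modulus at most $1$. So $K$ is $3$-Lipschitz. The off-diagonal entries are skew-symmetric, and the quadratic form of the linear part is $x_\emptyset^2+\sum_kx_{\ell_k}^2$. Hence $K$ is monotone, and
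\begin{equation}\label{eq:K}
Ke_\circ=0,\qquad\norm{Kx}\leq3\norm x+1,\qquad\ip{Kx}x\geq x_*^2/m-x_*\geq-m/4.
\end{equation}
Moreover, in a block $j\geq2$, each component of $Kx$ other than the lock involves only coordinates from blocks $\geq j$.

Let $\Pi_\rho$ be the projection onto $\B(0;\rho)$, and put
\[
\chi(x)=\min\{1,\max\{0,3-\norm x/R\}\},\qquad Gx=\chi(x)Kx,\qquad A=G+26(\Pi_{4R}-\Pi_R).
\]
The map $G$ equals $K$ on $\B(0;2R)$, vanishes outside $\B(0;3R)$, and is $13$-Lipschitz by \eqref{eq:K}.

\emph{The locks.} For $2\leq k\leq n+1$ put $\alpha_k(x)=(Gx)_{g_k}$, and let $v_k(x)$ be the projection of $\alpha_k(x)$ onto $[-\lvert x_{\ell_{k-1}}\rvert,\lvert x_{\ell_{k-1}}\rvert]$. Let $I_k(x)$ be the closed interval with endpoints
\[
0\ \text{ and }\ v_k(x)-\alpha_k(x)\quad\text{if $k$ is even},\qquad\qquad-v_k(x)\ \text{ and }\ -\alpha_k(x)\quad\text{if $k$ is odd}.
\]
It lies between $0$ and $-\alpha_k(x)$ and has length $\lvert\alpha_k(x)\rvert-\lvert v_k(x)\rvert$. Let $Hx$ be the set of all vectors $h=\sum_kh_ke_{g_k}$ with $h_k\in I_k(x)$, where $h_k=\max I_k(x)$ if $x_{g_k}>0$ and $h_k=\min I_k(x)$ if $x_{g_k}<0$.

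The endpoints of $I_k(x)$ and $I_k(y)$ differ by at most
\[
D_k:=\lvert\alpha_k(x)-\alpha_k(y)\rvert+\lvert x_{\ell_{k-1}}-y_{\ell_{k-1}}\rvert,\qquad\text{and}\qquad\Bigl(\sum_kD_k^2\Bigr)^{1/2}\leq14\norm{x-y}.
\]
For $h\in Hx$ and $h'\in Hy$, we have $h_k-h_k'\geq-D_k$ if $x_{g_k}>0$ or $y_{g_k}<0$. Symmetrically, $h_k-h'_k\leq D_k$ if $x_{g_k}<0$ or $y_{g_k}>0$. It follows that
\begin{gather}
\ip{h-h'}{x-y}\geq-14\norm{x-y}^2,\qquad\ip{h-h'}x\geq-14\norm{x-y}\norm x,\label{eq:H1}\\
\lvert h_k-h'_k\rvert\leq\lvert\alpha_k(x)\rvert-\lvert v_k(x)\rvert+D_k,\qquad\lvert h_k-h'_k\rvert\leq D_k\ \text{ if }x_{g_k}y_{g_k}>0.\label{eq:H2}
\end{gather}

\emph{The pair.} Let $E_1\subseteq\dots\subseteq E_n$ be finite-dimensional subspaces such that $E_k$ contains the basis vectors of blocks $1,\dots,k$ and is orthogonal to those of all later blocks. Writing $d_k$ for the distance function of $E_k$, we put
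\[
T=14\,\Pi_{4R}+H+\frac\delta n\sum_{k=1}^n\partial d_k,\qquad S=T+A.
\]
The last term of $T$ has norm at most $\delta$. Its purpose is to absorb the small components that a random call has outside $E_k$.

\begin{lemma}\label{lem:pair}
The operators $S,T$ are maximally monotone with domain $X$, the map $A$ is monotone, and $Ae_\circ=0$. All elements of $Sx$ and $Tx$ have norm at most $46(1+\min\{\norm x,4R\})$.
\end{lemma}
\begin{proof}
The map $\Pi_{4R}-\Pi_R$ is the gradient of a convex radial function. On the shell $2R\leq\norm x\leq3R$ it equals $(1-R/\norm x)x$, whose derivative is at least $\frac12\Id$. There it compensates for the $13$-Lipschitz map $G$. Off this shell, $G$ locally equals $K$ or $0$. So $A$ is monotone along every line, hence monotone.

By \eqref{eq:H1}, the operator $14\,\Pi_{4R}+H$ is monotone on $\B(0;4R)$. Outside $\B(0;3R)$ it equals $14\,\Pi_{4R}$. It is therefore locally monotone, and subdividing segments shows that it is monotone. It is also upper semicontinuous with nonempty compact convex values, and such an operator is maximally monotone \cite[Lemma 7.7]{Phe}. The sum theorem now applies to $T$ and $S$. The remaining claims follow from \eqref{eq:K} and from $\norm h\leq\norm{Gx}$ for $h\in Hx$.
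\end{proof}

\begin{lemma}\label{lem:nozero}
There is no $\delta$-zero $(p,s,q,t)$ of $S-T$ with $p_{\ell_n}=p_\circ=0$.
\end{lemma}
\begin{proof}
Suppose that there is one, and let $h\in Hp$ and $h'\in Hq$ be the summands occurring in $s$ and $t$. Write $Ap=Gp+\theta p$ with $\theta\geq0$. Then
\[
\norm{Gp+\theta p+h-h'}\leq\delta+14\delta+2\delta=17\delta.
\]
Taking the inner product with $p$ and using \eqref{eq:K} and \eqref{eq:H1}, we get $\theta\norm p^2\leq m/4+31\delta\norm p$. Since $\theta>0$ only if $\norm p>R$, this gives $\theta\norm p\leq32\delta$. On the other hand, $\theta\norm p\geq26R$ whenever $\norm p\geq2R$. Hence $\norm p<2R$ and $Gp=Kp$, and the vector $\zeta:=Kp+h-h'$ has norm at most $49\delta$.

Let $D_k$ refer to the points $p,q$. Put $b_{g_k}=\lvert\zeta_{g_k}\rvert+D_k$ at the locks, and $b_i=\lvert\zeta_i\rvert$ at all other coordinates. Then $\norm b\leq63\delta$. Call the lock $g_k$ \emph{closed} if $\lvert\alpha_k(p)\rvert>b_{g_k}$. Thus $\lvert(Kp)_i\rvert\leq b_i$ at every coordinate that is not a closed lock.

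At a closed lock we have $\lvert h_k-h'_k\rvert\geq\lvert\alpha_k(p)\rvert-\lvert\zeta_{g_k}\rvert>D_k$. By \eqref{eq:H2}, it follows that $p_{g_k}q_{g_k}\leq0$ and $\lvert v_k(p)\rvert\leq b_{g_k}$. As $\lvert v_k(p)\rvert=\min\{\lvert\alpha_k(p)\rvert,\lvert p_{\ell_{k-1}}\rvert\}$, we obtain
\begin{equation}\label{eq:closed}
\lvert p_{g_k}\rvert\leq\lvert p_{g_k}-q_{g_k}\rvert\quad\text{and}\quad\lvert p_{\ell_{k-1}}\rvert\leq63\delta\qquad\text{if $g_k$ is closed}.
\end{equation}

Now consider the signal $\omega_w:=p_w+p'_w$. Since $p_\circ=0$, the definition of $K$ gives
\begin{align*}
\omega_\emptyset&=\sqrt m\,(1+(Kp)_*),\\
\omega_{w1}-\omega_w&=(Kp)_{w1}+(Kp)'_w,\\
\omega_{w0}-\omega_w&=(Kp)_{w0}+(Kp)'_w-2p_{w1}.
\end{align*}
Walk down from the root, passing from $w$ to $w0$ if $w1$ is closed and to $w1$ otherwise. Let $\ell_k$ be the leaf reached. The increments of $\omega$ along this path involve $2m$ distinct components of $Kp$, none of them a closed lock, and at most $m$ coordinates of $p$ at closed locks. By the Cauchy--Schwarz inequality and \eqref{eq:closed},
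\[
2p_{\ell_k}=\omega_{\ell_k}\geq\sqrt m\,(1-63\delta-63\sqrt2\,\delta-2\delta)\geq0.6.
\]
In particular $k<n$, and so $\ell_k=w01\cdots1$ for some $w$. The walk passed from $w$ to $w0$, so the lock $w1=g_{k+1}$ is closed. Then \eqref{eq:closed} gives $\lvert p_{\ell_k}\rvert\leq63\delta<0.3$, a contradiction.
\end{proof}

The next lemma shows that a call reveals nothing about the later blocks. Let $P_k$ be the projection onto $E_k$.

\begin{lemma}\label{lem:hidden}
Let $1\leq k\leq n$, and let $U=S$ if $k$ is even and $U=T$ if $k$ is odd. If $d_k(z)\leq\lambda\delta/n$, then $J^U_\lambda z\in E_k$. Moreover, this point is determined by $z$, $\lambda$, the subspaces $E_1,\dots,E_k$ and the basis vectors of blocks $1,\dots,k$.
\end{lemma}
\begin{proof}
Let $x\in E_k$. We claim that
\begin{equation}\label{eq:absorb}
P_k(Ux)+\tfrac\delta n\bigl(E_k^\perp\cap\B(0;1)\bigr)\subseteq Ux.
\end{equation}
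The radial terms of $Ux$ lie in $E_k$, and $Gx-P_kGx=\sum_{j>k}\alpha_j(x)e_{g_j}$. For $j>k$ we have $x_{g_j}=0$, so $h_j$ can be chosen freely in $I_j(x)$. If $j\geq k+2$, then $v_j(x)=0$, and $I_j(x)$ contains both $0$ and $-\alpha_j(x)$. The interval $I_{k+1}(x)$ contains $0$ if $k$ is odd and $-\alpha_{k+1}(x)$ if $k$ is even. So in either case all components at later locks can be made to vanish. Finally, we have $P_k\partial d_j(x)\subseteq\partial d_j(x)$ for $j<k$, we have $0\in\partial d_j(x)\subseteq E_k^\perp$ for $j>k$, and $\partial d_k(x)=E_k^\perp\cap\B(0;1)$. This proves \eqref{eq:absorb}.

The same description shows that the operator $x\mapsto P_k(Ux)$ on $E_k$ depends only on the data listed in the lemma. It is maximally monotone, by the sum theorem for $U$ and the normal cone of $E_k$. So there is a unique $x\in E_k$ with $P_kz\in x+\lambda P_k(Ux)$. By \eqref{eq:absorb}, $z\in x+\lambda Ux$, that is, $x=J^U_\lambda z$.
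\end{proof}

\subsection{An application to resolvent algorithms}
It remains to choose the basis and the subspaces against a given algorithm, and to fit the pair under the majorant.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\leq10^{-8}$, and let $m$ be an integer with $3\leq m\leq r_f(10^8\varepsilon)$.
\begin{enumerate}
\item If $\dim X\geq2^{m+2}$, then $\Ndet(X,\varepsilon)>2^{m-2}$.
\item If $X$ is separable and infinite-dimensional, then $\Nran(X,\varepsilon)>2^{m-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=10^8\varepsilon\leq1$. We have $f(\rho)>\eta\rho$ for $0<\rho<m$. Since $f$ is nondecreasing and $f\geq1$, it follows that
\[
f(\rho)\geq\tfrac\eta2(1+\min\{\rho,m\})\geq400\varepsilon\cdot46(1+\min\{\rho,4R\})\qquad(\rho\geq0).
\]
By Lemma \ref{lem:pair}, the pair $(400\varepsilon S,400\varepsilon T)$ belongs to $\mathcal M_f(X)$, with $a=400\varepsilon A$ and $x^*=e_\circ$. An $\varepsilon$-zero of this pair gives a $\delta$-zero of $S-T$. So it suffices to defeat an algorithm that seeks a $\delta$-zero of $S-T$ with at most $2^{m-2}$ calls.

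If its output is $(p,s,q,t)$, append the call $(S,1,p+s)$. In case of success, the answer to this call is $p$. After padding, we may assume that exactly $N:=n/2-1$ calls are made.

We first prove (2). By induction on $j\leq N$, we choose $E_1,\dots,E_{2j}$, the basis vectors of blocks $1,\dots,2j$, and an event $\Omega_j$ of probability at least $1-j/(4N)$ with the following property. On $\Omega_j$, the first $j$ answers lie in $E_{2j}$ and do not depend on how the construction is completed. We start with $E_0=\{0\}$ and the sure event $\Omega_0$.

Suppose that this has been done for $j-1$. On $\Omega_{j-1}$, the $j$-th call $(U,\lambda,z)$ is a random variable that does not depend on the completion. Since $X$ is separable and $\lambda>0$, there is a finite-dimensional subspace $F$ such that
\[
\Omega_j:=\Omega_{j-1}\cap\{\mathrm{dist}(z,F)\leq\lambda\delta/n\}
\]
has probability at least $1-j/(4N)$. Choose block $2j-1$ orthogonal to $E_{2j-2}$, and let $E_{2j-1}$ be spanned by this block, $E_{2j-2}$ and $F$. Then choose block $2j$ orthogonal to $E_{2j-1}$ and adjoin it to obtain $E_{2j}$. Lemma \ref{lem:hidden}, with $k=2j-1$ if $U=T$ and $k=2j$ if $U=S$, completes the induction step.

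Finally, add the last three blocks in the same way. On $\Omega_N$, all answers lie in $E_{n-2}$, so their coordinates at $\ell_n$ and $\circ$ vanish. By Lemma \ref{lem:nozero}, the algorithm fails on $\Omega_N$, which has probability at least $3/4$.

For (1), the call is deterministic, and we take $F=\R z$ in each step. The whole construction then uses at most $3n-1+N\leq2^{m+2}$ dimensions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) is Theorem \ref{thm:random}, and the upper bound in (2) follows from Theorem \ref{thm:upper}. For $\varepsilon\leq10^{-9}$ we have $r_f(10^8\varepsilon)\geq10$. The lower bound then follows from Theorem \ref{thm:lower} with $m=\lfloor r_f(10^8\varepsilon)\rfloor$, or with arbitrarily large $m$ if this radius is infinite. Lastly, as $f\geq1$, the radius $r_f(\eta)$ is finite for all $\eta>0$ exactly when $\liminf_{r\to\infty}f(r)/r=0$.
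\end{proof}

We add three notes on the scope of the result.
\begin{enumerate}
\item The gap between the two parts of Theorem \ref{thm:main} can be arbitrarily large even when both costs are finite. Given any $h:\mathbb N\to\mathbb N$, put
\[
f(r)=\max\Bigl\{1,\ \sup_{k\geq8}\tfrac2k\min\{r,h(k)\}\Bigr\}.
\]
Then $f(4)=1$, $f(r)=o(r)$, and $r_f(1/k)\geq h(k)$ for all $k\geq8$.
\item In the hard pairs, the selection $A$ is Lipschitz, but $T$ is set-valued. So $S=T+A$ holds, while the set-valued operator $S-T$ is not itself monotone. The lower bounds are claimed for the class of Definition \ref{def:class}, not for single-valued pairs.
\item We do not know whether the factor $\ln^2r_f$ can be removed, and we do not claim that the exponent $4$ in Theorem \ref{thm:random} is optimal.
\end{enumerate}

\begin{remark}[For logicians]
The analysis in \cite{Pis} uses a modulus of uniform continuity for $T$ as the quantitative counterpart of extensionality, and it uses the majorant of $T$ at a single radius. For the class considered here, the first datum can be dropped. Lemma \ref{lem:measure} replaces it by a finite Baire category construction, which produces points where the operators are nearly constant in the finitely many directions that the computation inspects.

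The use of the majorant remains local for the randomized algorithm in $\R^d$. It cannot remain local for a dimension-free deterministic bound: by the first note above, even the sublinear majorants with $f(4)=1$ and $f(r)\leq1+r$ admit no common bound for small $\varepsilon$. The missing datum is a witness for the statement
\[
\forall\eta>0\ \exists r>0\ \bigl(f(r)\leq\eta r\bigr).
\]
Theorem \ref{thm:main} shows that such a witness is both necessary and sufficient, and that the number of calls depends on it exponentially.
\end{remark}

\end{document}
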